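# Half-Denoising in Wasserstein Distance: Exact Regularity and Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half-denoising moves a noisy sample $Y=X+\sigma Z$ halfway to $\mathbb E[X|Y]$. Beyler and Bach (2025) proved that its Wasserstein-2 error is $O(\sigma^4)$ under three moment conditions on the derivatives of the log-density of $X$. We give the sharp form of this theorem. For an arbitrary square-integrable $X\in\mathbb R^d$, not assumed to have a density, the error is $O(\sigma^4)$ *if and only if* a single functional $G$ is finite. For a smooth positive density, $G=\mathbb E|\nabla\Delta\log p+\nabla^2\log p\,\nabla\log p|^2$. The error is then asymptotic to $\sqrt G\,\sigma^4/8$, and it is at most $Cd^{2/3}\sqrt G\,\sigma^4$ at every noise level, with $C$ an absolute constant. A random mixture of thin spherical shells shows that the factor $d^{2/3}$ is optimal.

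## 1. Introduction

Several samplers end with the same task: they hold a sample of the data blurred by Gaussian noise, and must turn it into a sample of the data. This happens in walk-jump sampling (Saremi and Hyvärinen, 2019), in the noise-corrected Langevin algorithm (Hyvärinen, 2025), and in any diffusion model stopped at a positive noise level.

Let $X\in\mathbb R^d$ and $Y=X+\sigma Z$, where $Z$ is a standard Gaussian vector independent of $X$. The simplest maps built from the score of $Y$ are
$$\varphi_\alpha(y)=y+\alpha\sigma^2\nabla\log p_Y(y).$$
By Tweedie's formula, $\varphi_1(Y)=\mathbb E[X|Y]$, which is called full-denoising. Hyvärinen (2025) proposed half-denoising, $\alpha=1/2$. We study its error
$$\mathcal E_\sigma=W_2\big(\mathcal L(X),\mathcal L(\varphi_{1/2}(Y))\big).$$

The starting point is the main theorem of Beyler and Bach (2025, Section 3.3). Suppose that $X$ has a density $p$ with $\log p\in\mathcal C^3$, and that
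$$C_1=\mathbb E|\nabla\log p(X)|^6,\qquad C_2=\mathbb E\|\nabla^2\log p(X)\|_{\rm op}^3,\qquad C_3=\mathbb E|\nabla\Delta\log p(X)|^2$$
are finite. Then
$$\mathcal E_\sigma\le\frac{\sqrt3}{4}\sqrt{4C_1+(2d^2+5)C_1^{1/3}C_2^{2/3}+C_3}\;\sigma^4.\tag{1}$$
This leaves three questions. Which distributions have the rate $\sigma^4$? What is the true constant? How large can the error be, relative to that constant, at a fixed noise level in high dimension?

Later work has gone in other directions. Liang (2025a) obtains the order $\sigma^4$ for smooth test functions and non-Gaussian noise, and reaches $\sigma^6$ with a denoiser that uses derivatives of the score. Liang (2025b) builds such denoisers to all orders in dimension one. Zhang (2026) shows that full-denoising has error of exact order $\sigma^2$ on smooth closed manifolds, and studies higher-order final steps under assumptions on the trajectories. Brosse and Dalalyan (2026) bound the acceleration of the diffusion ODE for all distributions, with a bound that grows like $d^{3/2}$ and diverges at zero noise. To our knowledge, (1) has remained the best Wasserstein bound of order $\sigma^4$ for half-denoising in $\mathbb R^d$, and no converse was known.

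**Contributions.** We answer the three questions with one functional $G(X)\in(0,\infty]$.

- For every square-integrable $X$, we have $\mathcal E_\sigma=O(\sigma^4)$ if and only if $G(X)<\infty$. In that case $\mathcal E_\sigma/\sigma^4\to\sqrt{G(X)}/8$. We also describe this class by Sobolev conditions (Section 3).
- For every square-integrable $X$,
$$\tfrac18\sqrt{G(X)}\;\le\;\sup_{\sigma>0}\frac{\mathcal E_\sigma}{\sigma^4}\;\le\;C\,d^{2/3}\sqrt{G(X)}.$$
The upper bound follows from an estimate that implies (1) up to an absolute factor (Section 4).
- The factor $d^{2/3}$ is attained in every dimension, up to an absolute constant (Section 5).
- Finite Fisher information alone makes half-denoising asymptotically better than every other $\varphi_\alpha$ (Section 6).

## 2. Notations

- We assume $\mathbb E|X|^2<\infty$ and write $\mu=\mathcal L(X)$. The symbol $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $A:B=\operatorname{tr}(A^\top B)$.
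- For a function $F$, we abbreviate $\mathbb E[F(X)]$ to $\mathbb E[F]$ and set $\|F\|_q=(\mathbb E|F|^q)^{1/q}$.
- We put $t=\sigma^2$ and $X_t=X+\sqrt t\,Z$, with density $p_t$.
- If $X$ has a density $p$, we define on $\{p>0\}$, whenever the weak derivatives exist,
$$s=\frac{\nabla p}{p},\qquad H=\frac{\nabla^2p}{p}-ss^\top,\qquad w=\frac{\Delta p}{p}.$$
A subscript $t$ denotes the same object for $p_t$.
- $W^{k,q}$ is the usual Sobolev space on $\mathbb R^d$. The space $\mathcal C_b^\infty$ consists of the bounded smooth functions with all derivatives bounded.
- $h$ is differential entropy. The Fisher information is $I=\|s\|_2^2$ if $\sqrt p\in W^{1,2}$, and $I=\infty$ otherwise.
- $K(X)=\sup_{\sigma>0}\mathcal E_\sigma/\sigma^4$ is the best constant in a bound of the form (1).
- $C$ and $c$ are positive absolute constants that may change from line to line.

## 3. Half-Denoising Has Order $\sigma^4$ Exactly When $G$ Is Finite

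We first identify the leading term of the error by a formal calculation. We then define it for arbitrary distributions and state the characterization. Standard tools are collected in Appendix A, and the proofs are in Appendix B.

### 3.1 Smooth Densities and Gaussian Variables

For a smooth positive density, define
$$g=\Delta s+Hs=\frac{\operatorname{div}(pH)}{p}=\nabla\Big(\frac{2\Delta\sqrt p}{\sqrt p}\Big)=\nabla w-Hs=\frac{\nabla\Delta p}{p}-ws-Hs.\tag{2}$$
Like Beyler and Bach (2025), we use the diffusion ODE $\dot x_t=-\frac12s_t(x_t)$, whose solution satisfies $x_t\sim X_t$. They computed that $\frac{d}{dt}s_t(x_t)=\frac12g_t(x_t)$. Differentiating $x_t+\frac t2s_t(x_t)$ therefore gives
$$\varphi_{1/2}(x_t)-x_0=\frac14\int_0^t\tau\,g_\tau(x_\tau)\,d\tau.\tag{3}$$
This suggests $\mathcal E_\sigma\approx\|g\|_2\,\sigma^4/8$.

For $X\sim\mathcal N(0,\Sigma)$, we have $g(x)=\Sigma^{-2}x$ and $\|g\|_2^2=\operatorname{tr}\Sigma^{-3}$. For a standard Gaussian the predicted constant is $\sqrt d/8$, whereas the constant in (1) has order $d^{3/2}$.

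### 3.2 Arbitrary Distributions

If $u=\sqrt p$ belongs to $W^{2,2}_{\rm loc}$, then $pH=2(u\nabla^2u-\nabla u\nabla u^\top)$ is locally integrable. Its divergence is thus defined as a distribution.

**Definition 1.** *Suppose that $X$ has a density $p$ with $\sqrt p\in W^{2,2}_{\rm loc}$, and that $\operatorname{div}(pH)=pg$ for some $g\in L^2(\mu)$. We then set $G=G(X)=\|g\|_2^2$. In all other cases we set $G=\infty$.*

A converse to (1) must extract regularity from a bound on $\mathcal E_\sigma$. We do this by comparing the entropies of $X$ and $\varphi_{1/2}(Y)$.

**Lemma 2.** *If $K=K(X)<\infty$, then $X$ has a density $p$ with $\sqrt p\in W^{2,2}$. Moreover, for all $t>0$,*
$$h(X_t)-h(X)\ge\frac t2\,I-5K\sqrt I\,t^2.$$

For sufficiency, the key fact is that the terms of $g$ cannot cancel too much.

**Lemma 3.** *If $G<\infty$, then $\|s\|_6^3\le25\,d\sqrt G$ and $\big\||s|\,|H|\big\|_2\le5\sqrt{dG}$.*

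These two lemmas lead to the characterization.

**Theorem 4.** *For any square-integrable $X$, the following are equivalent:*

*(a) $\mathcal E_\sigma=O(\sigma^4)$ as $\sigma\to0$.*

*(b) $G(X)<\infty$.*

*(c) $X$ has a density $p$ with $\sqrt p\in W^{3,2}$ and $\|s\|_6<\infty$.*

*(d) $X$ has a density $p\in W^{3,1}$ with $\|\nabla^jp/p\|_{6/j}<\infty$ for $j=1,2,3$.*

*When they hold, $g$ is given by the last expression in (2), and*
$$\lim_{\sigma\to0}\frac{\mathcal E_\sigma}{\sigma^4}=\frac{\sqrt{G(X)}}8.$$

**Remarks:**

- Let $\log p\in\mathcal C^3$. Then $G\le2C_3+2C_1^{1/3}C_2^{2/3}$, and (d) implies that $C_1,C_2,C_3$ are finite. The three hypotheses of (1) are therefore necessary, and they all follow from the single condition $\mathbb E|\Delta s+Hs|^2<\infty$.
- The field $g$ is not new. The second-order denoiser of Liang (2025a) is $\varphi_{1/2}-\frac{\sigma^4}8g_t$, and $-2g$ is the Wasserstein gradient of the Fisher information (Gianazza et al., 2009).
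- In dimension one, bounds on $(\sqrt p)'''$ and $(p^{1/6})'$ in terms of $G$ appear in the study of the Derrida–Lebowitz–Speer–Spohn equation (Jüngel and Violet, 2007). The implication (b) ⇒ (c) is a version for weak solutions in all dimensions.

## 4. The Error Is at Most $Cd^{2/3}\sqrt G\,\sigma^4$ at Every Noise Level

The proof of (1) bounds $g_t$ in $L^2(p_t)$ uniformly in $t$. In the last expression of (2), the quantities $\nabla\Delta p_t/p_t$, $w_t$ and $s_t$ are conditional expectations of their values at time zero, so Jensen's inequality controls them. This is not true of $H_t$. Expanding $H_ts_t$ produces the term $\|s\|_6^3$, which can be of order $d\sqrt G$.

We avoid estimating $H_t$ altogether. We compare $\varphi_{1/2}$ with the gradient flow of the noiseless log-density, and we measure the remaining error with a single test function whose gradient is Lipschitz. The resulting constant is
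$$\Lambda=\sqrt G+\|Hs\|_2+\|s\|_6\,\|w\|_3.$$

**Proposition 5.** *If $G<\infty$, then $\mathcal E_\sigma\le C\Lambda\sigma^4$ for all $\sigma>0$.*

The gain comes from $w=\operatorname{tr}H+|s|^2$, which has mean zero and is typically much smaller than either of its terms.

**Lemma 6.** *If $G<\infty$, then $\|w\|_3\le2(25\,d\,G)^{1/3}$ and $\Lambda\le24\,d^{2/3}\sqrt G$.*

Theorem 4, Proposition 5 and Lemma 6 together give the two-sided estimate.

**Theorem 7.** *For every square-integrable $X\in\mathbb R^d$,*
$$\tfrac18\sqrt{G(X)}\le K(X)\le C\,d^{2/3}\sqrt{G(X)}.$$

**Remarks:**

- Under the hypotheses of (1), Hölder's inequality gives $\Lambda\le C_3^{1/2}+C_1^{1/2}+(d+2)C_1^{1/6}C_2^{1/3}$. Hence Proposition 5 implies (1) up to an absolute factor, which we have not tried to compute.
- For i.i.d. coordinates with a fixed law, $w$ is a sum of independent centered variables. Then $\Lambda$ has order $d$, while the constant in (1) has order $d^{3/2}$.

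## 5. The Exponent $2/3$ Cannot Be Improved

Both $\mathcal E_\sigma^2$ and $G$ are additive over independent coordinates. One might therefore expect Theorem 7 to hold with no factor depending on $d$. This is false.

**Theorem 8.** *For every $d\ge1$, there is an $X\in\mathbb R^d$ with $0<G(X)<\infty$ and*
$$K(X)\ge c\,d^{2/3}\sqrt{G(X)}.$$

By Lemma 2, a small $K$ forces the entropy of $X_t$ to keep growing for a long time. We construct a distribution whose entropy has little room to grow.

A spherical shell of radius $d$ and thickness $\ell\ll d$ has $I\approx1$ and $G\lesssim\ell^{-6}+d^{-2}$ when $\ell$ is large. We scatter many such shells in a large cube, sparsely enough that overlaps hardly affect $G$. The entropy of the mixture is still within $O(\ell+\log d)$ of that of the uniform distribution. For $\ell=d^{1/3}$, this gives $K\gtrsim d^{-1/3}$ and $\sqrt G\lesssim d^{-1}$.

The construction is inspired by random codes near capacity, whose estimation error changes abruptly with the noise level (Merhav et al., 2010).

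## 6. Consequences

### 6.1 Half-Denoising Wins as Soon as the Fisher Information Is Finite

When only $I<\infty$ is assumed, Beyler and Bach (2025) obtain the same Wasserstein order $\sigma^2$ for every $\alpha$. The exact constant separates these denoisers.

**Proposition 9.** *If $I<\infty$, then for every $\alpha\in\mathbb R$,*
$$\lim_{\sigma\to0}\sigma^{-2}\,W_2\big(\mathcal L(X),\mathcal L(\varphi_\alpha(Y))\big)=\big|\alpha-\tfrac12\big|\sqrt I.$$

### 6.2 Isotropic Gaussians Are the Best Case

**Corollary 10.** *If $\mathbb E|X-\mathbb EX|^2=d\gamma^2>0$, then $G\ge I^3/d^2\ge d/\gamma^6$, with equality for $\mathcal N(0,\gamma^2\mathrm{Id})$. In particular, no square-integrable $X$ has $\mathcal E_\sigma=o(\sigma^4)$.*

### 6.3 A Smooth Density Is Not Enough

Take $p(x)\propto|x|^ae^{-x^2/2}$ on $\mathbb R$, with $a>0$. By condition (c), $\mathcal E_\sigma=O(\sigma^4)$ exactly when $a>5$. The rate thus fails for the analytic densities with $a=2$ and $a=4$. In contrast, the MMD bound of Beyler and Bach (2025) has order $\sigma^4$ for all $a>1$.

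For $a=2$, formula (2) gives $g(x)=x$ away from the origin, which is square-integrable. The requirement $\sqrt p\in W^{2,2}_{\rm loc}$ therefore cannot be dropped from Definition 1.

## 7. Conclusion

One functional determines whether half-denoising has Wasserstein error of order $\sigma^4$. It gives the exact constant at small noise, and it controls the error at all noise levels up to a factor whose worst-case order is $d^{2/3}$.

Our results concern $W_2$, the exact score and a single step. We have not characterized the distributions with a given intermediate rate between $\sigma$ and $\sigma^4$. It also remains to be seen whether the method of Section 4 improves the dependence on dimension for samplers with many steps.

## Appendix A. The Heat Flow and Other Tools

**(A1) Conditional expectations.** For $F\in L^q(\mu)$ with $1\le q<\infty$, let $P_tF(y)=\mathbb E[F(X)|X_t=y]$. Jensen's inequality gives $\|P_tF\|_{L^q(p_t)}\le\|F\|_q$.

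If $X'_t\sim X_t$ and $X'_t\to X'\sim\mu$ in probability as $t\to0$, then $P_tF(X'_t)\to F(X')$ in $L^q$. Indeed, for bounded continuous $F_0$,
$$\|P_tF-F_0\|_{L^q(p_t)}\le\big(\mathbb E|F(X)-F_0(X_t)|^q\big)^{1/q}\to\|F-F_0\|_q,$$
and $F_0(X'_t)\to F_0(X')$ in $L^q$. Such functions $F_0$ are dense in $L^q(\mu)$.

The derivatives of a Sobolev function vanish almost everywhere on its zero set. Hence $p\in W^{j,1}$ implies $\nabla^jp_t/p_t=P_t(\nabla^jp/p)$. Similarly, $\operatorname{div}(pV)=pF$ implies $\operatorname{div}(p_tP_tV)=p_tP_tF$.

**(A2) Positive noise.** For $t>0$, $(\nabla^jp_t/p_t)(X_t)$ is the conditional expectation of a polynomial in $Z$. All derivatives of $\log p_t$ therefore have all moments under $p_t$. Integrations by parts are justified by the fact that $\int\operatorname{div}V=0$ whenever $V$ and $\operatorname{div}V$ are integrable.

We have $H_t(y)=t^{-2}\operatorname{Cov}(X|X_t=y)-t^{-1}\mathrm{Id}\succeq-t^{-1}\mathrm{Id}$. Jensen's inequality gives $e^{t|s_t|^2/2}\le(2\pi t)^{-d/2}/p_t$. Since $p_t$ is bounded below by a multiple of $e^{-|y|^2/t}$, the score $s_t$ grows at most linearly.

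Write $h_t=h(X_t)$, $I_t=\int|s_t|^2p_t$ and $J_t=\int|H_t|^2p_t$. De Bruijn's identity and its derivative read $h_t'=I_t/2$ and $I_t'=-J_t$ (see, e.g., Villani, 2000). If $I<\infty$, then $I_t\to I$ and $h_t-h(X)=\frac12\int_0^tI_\tau\,d\tau$.

**(A3) The diffusion ODE.** There is a process $(x_t)_{t\ge0}$ with $x_t\sim X_t$ and $x_t=x_0-\frac12\int_0^ts_\tau(x_\tau)\,d\tau$ (Beyler and Bach, 2025, Appendix A; see also Ambrosio et al., 2008, Proposition 8.1.8).

**(A4) Two transport inequalities.** Let $\nu$ have a finite second moment. Taylor's formula along an optimal coupling gives, for $\phi\in\mathcal C^\infty_b$,
$$\Big|\int\phi\,d(\nu-\mu)\Big|\le\|\nabla\phi\|_2\,W_2(\mu,\nu)+\tfrac12\operatorname{Lip}(\nabla\phi)\,W_2^2(\mu,\nu).\tag{4}$$
If $\mu$ has Fisher information $I<\infty$, the HWI inequality for Lebesgue measure (Otto and Villani, 2000; Ambrosio et al., 2008, Section 10.4) states that
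$$h(\nu)-h(\mu)\le\sqrt I\;W_2(\mu,\nu).\tag{5}$$

**(A5) Densities that may vanish.** We use the inequality of Lions and Villani (1995): for $0\le u\in W^{2,2}$,
$$\int_{\{u>0\}}\frac{|\nabla u|^4}{u^2}\le(\sqrt d+2)^2\int|\nabla^2u|^2.$$
For $0\le u\in\mathcal C_c^\infty$, it follows by integrating the divergence of $|\nabla u|^2\nabla u/(u+\epsilon)$ and applying Cauchy–Schwarz. Fatou's lemma gives the general case. In particular, $\sqrt p\in W^{2,2}$ implies $s\in L^4(\mu)$ and $H\in L^2(\mu)$, and the same holds locally.

We also use the following chain rule. Let $\Psi$ be positively homogeneous of degree one and $\mathcal C^1$ away from the origin. If $U\in W^{1,2}_{\rm loc}$, then $\Psi(U)\in W^{1,2}_{\rm loc}$, with gradient $\nabla\Psi(U)\nabla U$ on $\{U\ne0\}$ and zero elsewhere.

**Lemma 11.** *Let $u=\sqrt p\in W^{2,2}_{\rm loc}$. Let $f\in L^4(\mu)$ have compact support and satisfy $uf\in W^{1,2}$, and put $Df=(\nabla(uf)-f\nabla u)/u$. If $V,F\in L^2_{\rm loc}(\mu)$ and $\operatorname{div}(pV)=pF$, then $\mathbb E[V\cdot Df+fF]=0$.*

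**Proof.** Take $0\le\zeta\in\mathcal C_c^\infty$ equal to one near the support of $f$. Replace $u$ by a normalized multiple of $\zeta u$, and $F$ by $F+2V\cdot\nabla\zeta/\zeta$. All assumptions now hold globally, so $s\in L^4(\mu)$ and $Df\in L^2(\mu)$.

Since $pf=u\cdot uf$, we have $\nabla(pf)=p(Df+fs)$. Therefore
$$\nabla P_tf=P_t(Df+fs)-P_tf\,P_ts.$$
By (A1), $\nabla P_tf(X_t)\to Df(X)$ in $L^2$. Integrating the divergence of $p_t\,P_tf\,P_tV$ gives
$$\int\big(P_tV\cdot\nabla P_tf+P_tf\,P_tF\big)\,p_t=0.$$
Let $t\to0$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 2

Write $T=\mathrm{id}+\frac t2s_t$ for the half-denoiser.

*Finite Fisher information.* Since $\mathbb E[X_t\cdot s_t(X_t)]=-d$,
$$\mathbb E|T(X_t)|^2-\mathbb E|X|^2=\frac{t^2}4I_t.$$
The left side is at most $\mathcal E_\sigma\big(2(\mathbb E|X|^2)^{1/2}+\mathcal E_\sigma\big)$. Thus $I_t$ stays bounded as $t\to0$, and $\sqrt{p_t}$ is bounded in $W^{1,2}$. By Rellich's theorem, a subsequence converges in $L^2_{\rm loc}$ to some $u\in W^{1,2}$. Then $p=u^2$ is the density of $X$, and $I<\infty$.

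*Entropy.* By (A2), $\nabla T=\mathrm{Id}+\frac t2H_t\succeq\frac12\mathrm{Id}$, so $T$ is a diffeomorphism. For $\lambda\ge-\frac12$,
$$\lambda-\log(1+\lambda)=\lambda^2\int_0^1\frac{\theta\,d\theta}{1+\theta\lambda}\le(4\log2-2)\lambda^2\le\tfrac45\lambda^2.$$
Since $\int p_t\operatorname{tr}H_t=-I_t$, a change of variables gives
$$h(T(X_t))=h_t+\int p_t\log\det\nabla T\ge h_t-\frac t2I_t-\frac{t^2}5J_t.$$
Let $F(t)=h_t-h(X)-\frac t2I_t$. By (A2), $F(0^+)=0$, $F'=\frac t2J_t$ and $0\le F\le\frac t2I$. Inequality (5) now gives
$$F-\tfrac25tF'\le K\sqrt I\,t^2,\qquad\text{that is,}\qquad\big(t^{-5/2}F\big)'\ge-\tfrac52K\sqrt I\,t^{-3/2}.$$
Integrating from $t$ to infinity yields
$$F(t)\le5K\sqrt I\,t^2.\tag{6}$$
The function $(h_t-h(X))/t$ tends to $I/2$ at zero and has derivative $-F/t^2$. With (6), this proves the entropy inequality.

*Second derivatives.* By (6), $\int_0^t\tau J_\tau\,d\tau=O(t^2)$. Hence $J_t$ is bounded along some sequence $t\to0$. Integration by parts gives
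$$\int|s_t|^4p_t=-\int\big(|s_t|^2\operatorname{tr}H_t+2s_t^\top H_ts_t\big)p_t,$$
so $\int|s_t|^4p_t\le(\sqrt d+2)^2J_t$. Thus $\nabla^2\sqrt{p_t}=\sqrt{p_t}\,(\frac12H_t+\frac14s_ts_t^\top)$ is bounded in $L^2(dx)$ along this sequence, and $u\in W^{2,2}$. ∎

### B.2 Proof of Lemma 3

Let $u=\sqrt p$. Choose cutoffs $\chi=\chi_R\in\mathcal C_c^\infty$ with $0\le\chi\uparrow1$ as $R\to\infty$ and $|\nabla\chi|\le1/R$. For $M>0$, set
$$m^2=\frac{|s|^2}{1+|s|^2/M^2},\qquad S^2=\mathbb E[\chi^6m^4|s|^2],\qquad B^2=\mathbb E[\chi^6m^2|H|^2],\qquad A^2=\mathbb E[\chi^4|s|^4].$$
These are finite by (A5).

The fields $um^2s$ and $um^4s$ are homogeneous functions of degree one of $(u,\nabla u)$, smooth away from the origin. Lemma 11 therefore applies to the components of $\chi^6m^2s$ and $\chi^6m^4s$. The operator $D$ obeys the usual differentiation rules on these functions, with $Ds=H$.

First take $f=\chi^6m^2s_i$, $V$ the $i$-th row of $H$, and $F=g_i$, and sum over $i$. The Jacobian of $s\mapsto m^2s$ is symmetric and at least $m^2\,\mathrm{Id}$. Cauchy–Schwarz gives
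$$B^2\le S\sqrt G+6AB/R.\tag{7}$$

Next take $f=\chi^6m^4s_i$, $V=e_i$ and $F=s_i$, and sum over $i$. The Jacobian of $s\mapsto m^4s$ has norm at most $(\sqrt d+4)m^4\le5\sqrt d\,m^3|s|$. Hence $S^2\le5\sqrt d\,SB+6AS/R$, or
$$S\le5\sqrt d\,B+6A/R.\tag{8}$$

Since $A$ does not depend on $M$, (7) and (8) bound $S$ and $B$ uniformly in $M$. By monotone convergence, both inequalities hold with $m=|s|$ and finite $S,B$.

In that case $A\le S^{2/3}$, so (7) and (8) bound $S$ and $B$ uniformly in $R\ge1$. Letting $R\to\infty$ gives $B^2\le S\sqrt G$ and $S\le5\sqrt d\,B$, now with $S=\|s\|_6^3$ and $B=\||s||H|\|_2$. The two claimed bounds follow. ∎

### B.3 Proofs of Theorem 4, Proposition 9 and Corollary 10

The exact constants come from the following form of a standard fact about tangent vectors in Wasserstein space (Ambrosio et al., 2008, Section 8.5).

**Lemma 12.** *Suppose that $\nabla Q_t(X_t)\to v(X)$ in $L^2$ for some smooth functions $Q_t$. If $U_t=x_0+\lambda_tv(x_0)+o(\lambda_t)$ in $L^2$, with $\lambda_t\downarrow0$, then $W_2(\mu,\mathcal L(U_t))/\lambda_t\to\|v\|_2$.*

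**Proof.** The coupling $(x_0,U_t)$ gives the upper bound. By (4), the lower limit is at least $\mathbb E[v\cdot\nabla\phi]/\|\nabla\phi\|_2$ for every $\phi\in\mathcal C_c^\infty$ with $\|\nabla\phi\|_2>0$. It remains to show that $v$ lies in the closure of these gradients in $L^2(\mu)$.

Let $V$ be orthogonal to all of them. Then $\operatorname{div}(p_tP_tV)=0$. Integrate the divergence of $M\tanh(Q_t/M)\,p_tP_tV$ and let $M\to\infty$. This gives $\int\nabla Q_t\cdot P_tV\,p_t=0$. Letting $t\to0$ gives $\mathbb E[v\cdot V]=0$. ∎

**Proof of Theorem 4.**

**(a) ⇒ (b).** Both $Y$ and $\mathbb E[X|Y]$ are within $\sigma\sqrt d$ of $X$ in $L^2$. Thus $\mathcal E_\sigma\le\sigma\sqrt d$, and (a) implies $K<\infty$. By Lemma 2 and (A5), $u=\sqrt p\in W^{2,2}$, $s\in L^4(\mu)$ and $H\in L^2(\mu)$.

*Step 1: a weak estimate.* Fix $\phi\in\mathcal C_b^\infty$ and let $k(t)=\mathbb E\phi(X_t)$. Then $k'(t)=-\frac12\int\nabla\phi\cdot s_t\,p_t$ and $k''(0)=\frac14\mathbb E[\Delta^2\phi]$. Taylor's formula and (A1) give
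$$\begin{aligned}\mathbb E\phi(\varphi_{1/2}(X_t))-\mathbb E[\phi]&=k(t)-tk'(t)-k(0)+\frac{t^2}8\mathbb E[s^\top\nabla^2\phi\,s]+o(t^2)\\&=-\frac{t^2}8\mathbb E[H:\nabla^2\phi]+o(t^2).\end{aligned}$$
The last line uses $\int\nabla^2p:\nabla^2\phi=\mathbb E[\Delta^2\phi]$.

Put $Q=2\Delta u/u\in L^2(\mu)$. The identity
$$\operatorname{div}(pH)=2\nabla(u\Delta u)-4\Delta u\,\nabla u=\nabla(pQ)-pQs\tag{9}$$
holds for smooth $u$, and hence for $u\in W^{2,2}$ by density. With $L\phi=\Delta\phi+s\cdot\nabla\phi$, it gives $\mathbb E[H:\nabla^2\phi]=\mathbb E[Q\,L\phi]$. By (4),
$$|\mathbb E[Q\,L\phi]|\le8K\|\nabla\phi\|_2\qquad(\phi\in\mathcal C_b^\infty).\tag{10}$$

*Step 2: $L$ is essentially self-adjoint on $\mathcal C^\infty_b\subset L^2(\mu)$.* We follow the argument of Liskevich and Semenov (1992), and include it because $p$ may vanish. The operator is symmetric, with $\mathbb E[\phi L\phi]=-\|\nabla\phi\|_2^2$. It suffices to show that $1-L$ has dense range.

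Take $f\in\mathcal C_b^\infty$ with $|f|\le1$, and a field $b\in\mathcal C_b^\infty$ with $\|b-s\|_4\le\delta\le1$. By Schauder theory and the maximum principle (Krylov, 1996), the equation $\phi-\Delta\phi-b\cdot\nabla\phi=f$ has a solution $\phi\in\mathcal C_b^\infty$ with $|\phi|\le1$. With $a=\|\nabla\phi\|_4$,
$$\|(1-L)\phi-f\|_2\le\delta a,\qquad\|L\phi\|_2\le2+a.$$
Integrations by parts, valid because $p\in W^{2,1}$, give
$$\|\nabla^2\phi\|_2^2=\|L\phi\|_2^2+\mathbb E[\nabla\phi^\top H\nabla\phi]\le(2+a)^2+a^2\|H\|_2,$$
$$a^4=-\mathbb E\big[\phi\big(|\nabla\phi|^2L\phi+2\nabla\phi^\top\nabla^2\phi\,\nabla\phi\big)\big]\le a^2\big(\|L\phi\|_2+2\|\nabla^2\phi\|_2\big).$$
Thus $a^2\le6+(3+2\|H\|_2^{1/2})a$, and $a$ is bounded independently of $\delta$. Letting $\delta\to0$ shows that $f$ is in the closure of the range.

*Step 3: conclusion.* Inequality (10) extends to the domain of the self-adjoint closure $\bar L$, with $\|(-\bar L)^{1/2}\phi\|_2$ on the right. Taking $\phi=\mathbf 1_{[0,n]}(-\bar L)Q$ gives $\|(-\bar L)^{1/2}\phi\|_2\le8K$ for all $n$. So $Q$ lies in the domain of $(-\bar L)^{1/2}$, for which $\mathcal C_b^\infty$ is a core.

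There are therefore $\phi_n\in\mathcal C_b^\infty$ and a field $g$ such that $\phi_n\to Q$ and $\nabla\phi_n\to g$ in $L^2(\mu)$. Pass to the limit in $\nabla(p\phi_n)-p\phi_ns=p\nabla\phi_n$. By (9), $\operatorname{div}(pH)=pg$.

**(b) ⇒ (c).** Lemma 3 gives $s\in L^6(\mu)$ and $|s||H|\in L^2(\mu)$. Apply Lemma 11 to the rows of $H$ with $f=\psi/(u+\epsilon)$, where $\psi\in\mathcal C_c^\infty$, and let $\epsilon\to0$. Dominated convergence gives
$$\operatorname{div}(uH)=u\big(g-\tfrac12Hs\big)\in L^2(dx).$$
By the chain rule in (A5), the gradient of $u\,ss^\top/(1+|s|^2/M^2)$ is bounded by $Cu(|s||H|+|s|^3)$, uniformly in $M$. Hence $u\,ss^\top\in W^{1,2}$.

Since $2\nabla^2u=uH+\frac12u\,ss^\top$, we obtain $\nabla\Delta u\in L^2(dx)$. As $u\in L^2(dx)$, Plancherel's theorem gives $u\in W^{3,2}$.

**(c) ⇒ (d).** Let $a=\partial_i\partial_ju$ and $b=|a|(u^2+a^2/M^2)^{-1/2}$, so that $b\le\min(|a|/u,M)$. By (A5), $ab\in W^{1,2}$ and $|\nabla(ab)|\le2b|\nabla a|+b^2|\nabla u|$. Therefore
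$$\|b\|_3^3\le\int a^2b=-\int\partial_iu\,\partial_j(ab)\le\|s\|_6\|b\|_3\|\nabla a\|_{L^2(dx)}+\tfrac14\|s\|_6^2\|b\|_3^2.$$
This bounds $\|b\|_3$ uniformly in $M$, so $\nabla^2u/u\in L^3(\mu)$. We already know that $\nabla u/u\in L^6(\mu)$ and $\nabla^3u/u\in L^2(\mu)$. Leibniz's rule for $p=u^2$ and Hölder's inequality give (d).

**(d) ⇒ (a), and the limit.** Define $g\in L^2(\mu)$ by the last expression in (2). Apply (A1) to the three ratios $\nabla^jp/p$ and use Hölder's inequality. As $t\to0$,
$$s_t\to s\ \text{ in }L^6,\qquad H_t\to H\ \text{ and }\ w_t\to w\ \text{ in }L^3,\qquad g_t\to g\ \text{ in }L^2.\tag{11}$$
Here the two sides may be evaluated either at $(X_t,X)$ or at $(x_t,x_0)$.

In particular, $\sqrt{p_t}$ is bounded in $W^{2,2}$, so $\sqrt p\in W^{2,2}$. The identity $\operatorname{div}(p_tH_t)=p_tg_t$ passes to the limit. Hence $g$ is the field of Definition 1.

By (3) and (11),
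$$\varphi_{1/2}(x_t)=x_0+\frac{t^2}8g(x_0)+o(t^2)\quad\text{in }L^2.$$
Each $g_t$ is a gradient by (2), so Lemma 12 gives $\mathcal E_\sigma/\sigma^4\to\sqrt G/8$. ∎

**Proof of Proposition 9.** By (A1), $s_t(X_t)\to s(X)$ and $s_t(x_t)\to s(x_0)$ in $L^2$. By (A3), $\varphi_\alpha(x_t)=x_0+(\alpha-\frac12)t\,s(x_0)+o(t)$. Apply Lemma 12. ∎

**Proof of Corollary 10.** We may assume $G<\infty$. Integration by parts gives
$$I_t=-\int p_t\operatorname{tr}H_t\le\sqrt{dJ_t},\qquad J_t=-\int p_t\,s_t\cdot g_t\le\sqrt{I_t\,G(X_t)}.$$
Hence $I_t^3\le d^2G(X_t)$, and (11) gives $I^3\le d^2G$. Also $d=-\mathbb E[(X-\mathbb EX)\cdot s(X)]\le\gamma\sqrt{dI}$. The Gaussian case was computed in Section 3.1, and the last claim follows from Theorem 4. ∎

### B.4 Proofs of Proposition 5 and Lemma 6

The test function comes from Minty's classical parametrization of a monotone set by its midpoints.

**Lemma 13.** *Let $\mu,\nu$ have finite second moments, and let $W=W_2(\mu,\nu)$. There is a function $\phi$ with 2-Lipschitz gradient such that*
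$$\int\phi\,d(\nu-\mu)\ge\tfrac12W^2,\qquad\|\nabla\phi\|_{L^2(\mu)}\le2W,\qquad\|\nabla\phi\|_{L^2(\nu)}\le2W.$$

**Proof.** An optimal coupling $(U,V)$ satisfies $V\in\partial\psi(U)$ for a lower semicontinuous convex $\psi$. The envelope $\psi_1(z)=\min_x\{\psi(x)+\frac12|z-x|^2\}$ is convex, has 1-Lipschitz gradient, and satisfies $\nabla\psi_1(U+V)=V$.

Put $\phi(x)=\psi_1(2x)-|x|^2$. Its Hessian lies between $-2\,\mathrm{Id}$ and $2\,\mathrm{Id}$, and $\nabla\phi(\frac{U+V}2)=V-U$. Thus $|\nabla\phi|\le2|V-U|$ at both $U$ and $V$. Integrating along the segment gives $\phi(V)-\phi(U)\ge\frac12|V-U|^2$. ∎

**Proof of Proposition 5.** It is enough to prove the result for the variables $X_\delta$, $\delta>0$. Indeed, applying it to $X_\delta$ with noise variance $t-\delta$ gives
$$W_2\Big(\mathcal L(X_\delta),\mathcal L\big(X_t+\tfrac{t-\delta}2s_t(X_t)\big)\Big)\le C\Lambda(X_\delta)\,t^2.$$
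As $\delta\to0$, the left side tends to $\mathcal E_\sigma$, and $\Lambda(X_\delta)\to\Lambda$ by (11). We may therefore assume that $p$ is smooth and positive, and that $s$ grows at most linearly.

Fix $t$ and write
$$T=\varphi_{1/2},\qquad W=\mathcal E_\sigma,\qquad\epsilon=t\|w\|_3,\qquad\eta=t^2\Lambda.$$
Then $t\epsilon\|s\|_6\le\eta$, and $\|\nabla\Delta p/p\|_2\le\Lambda$ by (2). Take $\phi$ from Lemma 13 with $\nu=\mathcal L(T(X_t))$, and put $f=\nabla\phi\cdot s$. Hölder's inequality gives $\|f\|_{3/2}\le2W\|s\|_6$. We will prove
$$\mathbb E\phi(T(X_t))-\mathbb E\phi(X)\le C(W\eta+\eta^2).\tag{12}$$
The left side is at least $W^2/2$, so (12) implies $W\le C\eta$.

*Step 1: the density changes little outside a small set.* Let $\rho=\int_0^t|\partial_\tau p_\tau^{1/3}|\,d\tau$. Since $\partial_\tau p_\tau^{1/3}=\frac16w_\tau p_\tau^{1/3}$, Minkowski's inequality and (A1) give $\|\rho\|_{L^3(dx)}\le\epsilon/6$.

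Set $\mathcal B=\{\rho>\frac12p^{1/3}\}$, and let $0\le\tau\le t$. On $\mathcal B$ we have $p_\tau\le27\rho^3$. Outside $\mathcal B$ we have $p/8\le p_\tau\le4p$ and $|p_\tau/p-1|\le C\rho p^{-1/3}$. Consequently,
$$\int_{\mathcal B}p_\tau\le\epsilon^3,\qquad\Big\|\Big(\frac{p_\tau}p-1\Big)\mathbf 1_{\mathcal B^c}\Big\|_3\le C\epsilon,\qquad\Big\|\frac{\nabla p_\tau-\nabla p}p\mathbf 1_{\mathcal B^c}\Big\|_2\le t\Lambda.\tag{13}$$
For the last bound, write $\nabla p_\tau-\nabla p=\frac12\int_0^\tau\nabla\Delta p_r\,dr$. Then use $1/p\le4/p_r$ on $\mathcal B^c$, and $\int|\nabla\Delta p_r|^2/p_r\le\Lambda^2$ from (A1).

*Step 2: the effect of adding noise.* By (A3),
$$\mathbb E\phi(X_t)-\mathbb E\phi(X)+\frac t2\mathbb E[f]=-\frac12\int_0^t\!\!\int\nabla\phi\cdot(\nabla p_\tau-\nabla p)\,dx\,d\tau.$$
By (13), the set $\mathcal B^c$ contributes at most $W\eta$.

On $\mathcal B$, use $|\nabla\phi(x_\tau)|\le|\nabla\phi(x_0)|+2|x_\tau-x_0|$. The last term has $L^6$ norm at most $t\|s\|_6$. For $0\le\tau\le t$, Hölder's inequality then gives
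$$\int_{\mathcal B}|\nabla\phi||\nabla p_\tau|=\mathbb E\big[|\nabla\phi(x_\tau)|\,|s_\tau(x_\tau)|\,\mathbf 1_{\mathcal B}(x_\tau)\big]\le2W\|s\|_6\,\epsilon+t\|s\|_6^2\,\epsilon^2.$$
Therefore
$$\Big|\mathbb E\phi(X_t)-\mathbb E\phi(X)+\frac t2\mathbb E[f]\Big|\le C(W\eta+\eta^2).\tag{14}$$

*Step 3: the gradient flow nearly preserves $\mu$.* Let $(\Theta_\tau)_{\tau\in\mathbb R}$ be the flow of the field $s/2$. It is complete because $s$ grows at most linearly. Set
$$R_\tau(y)=\exp\Big(\frac12\int_0^\tau w(\Theta_ry)\,dr\Big),\qquad a_\tau(y)=\Big|\int_0^\tau|w(\Theta_ry)|\,dr\Big|.$$
Since $w=\operatorname{div}s+|s|^2$, Liouville's formula gives $R_\tau=(p\circ\Theta_\tau)\det(\nabla\Theta_\tau)/p$. Hence, for $F\ge0$,
$$\mathbb E[(F\circ\Theta_\tau)R_\tau]=\mathbb E[F],\qquad\mathbb E[(F\circ\Theta_\tau)\mathbf 1_{a_\tau\le1}]\le2\,\mathbb E[F].\tag{15}$$
We have $\min(a_t,1)=\int_0^t|w\circ\Theta_r|\mathbf 1_{a_r\le1}\,dr$, and similarly for $-t$. So (15) gives $\|\min(a_{\pm t},1)\|_3\le C\epsilon$.

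Let $\mathcal A=\mathcal B^c\cap\{a_t\le1\}$. Using (13) and Markov's inequality, we obtain for $0\le\tau\le t$
$$\int_{\mathcal A^c}(p+p_t)\le C\epsilon^3,\qquad\Big\|\Big(\frac{p_t}p-R_\tau\Big)\mathbf 1_{\mathcal A}\Big\|_3\le C\epsilon,\qquad\mathbb E[R_\tau\mathbf 1_{\mathcal A^c}]\le C\epsilon^3.\tag{16}$$
The second bound uses $|R_\tau-1|\le a_t$ on $\mathcal A$. For the third, $R_\tau\le2$ on $\{a_\tau\le1\}$. On the complement, $a_\tau=a_{-\tau}\circ\Theta_\tau$ and (15) give $\mathbb E[R_\tau\mathbf 1_{a_\tau>1}]=\mu(a_{-\tau}>1)\le C\epsilon^3$.

*Step 4: the gradient flow cancels the effect of the noise.* Define $S=\Theta_t$ on $\mathcal A$ and $S=\mathrm{id}$ elsewhere. By the first identity in (15),
$$\mathbb E\phi(S(X_t))-\mathbb E\phi(X_t)-\frac t2\mathbb E[f]=\frac12\int_0^t\mathbb E\Big[(f\circ\Theta_\tau)\Big(\Big(\frac{p_t}p-R_\tau\Big)\mathbf 1_{\mathcal A}-R_\tau\mathbf 1_{\mathcal A^c}\Big)\Big]d\tau.$$
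Apply Hölder's inequality with exponents $3/2$ and $3$, under $\mu$ for the first term and under $R_\tau\,d\mu$ for the second. By (15) and (16),
$$\Big|\mathbb E\phi(S(X_t))-\mathbb E\phi(X_t)-\frac t2\mathbb E[f]\Big|\le Ct\epsilon\|f\|_{3/2}\le CW\eta.\tag{17}$$

*Step 5: half-denoising is close to $S$.* On $\mathcal A$, Taylor's formula gives
$$T-S=\frac t2\Big[\frac{\nabla p_t-\nabla p}{p_t}+\Big(\frac p{p_t}-1\Big)s\Big]-\frac14\int_0^t(t-\tau)\,(Hs)\circ\Theta_\tau\,d\tau.$$
On this set $p_t$ and $p$ are comparable. By (13) and (15), the $L^2(p_t)$ norm of $(T-S)\mathbf 1_{\mathcal A}$ is at most
$$C\big(t^2\Lambda+t\epsilon\|s\|_6+t^2\|Hs\|_2\big)\le C\eta.$$
On $\mathcal A^c$ we have $T-S=\frac t2s_t$. By (A1) and (16), its norm there is at most $Ct\epsilon\|s\|_6\le C\eta$.

Since $|\phi(T)-\phi(S)|\le|\nabla\phi(T)||T-S|+|T-S|^2$, we conclude that
$$|\mathbb E\phi(T(X_t))-\mathbb E\phi(S(X_t))|\le C(W\eta+\eta^2).\tag{18}$$
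Adding (14), (17) and (18) proves (12). ∎

**Proof of Lemma 6.** By (11), we may again replace $X$ by $X_\delta$. For a field $v\in\mathcal C_c^\infty$, two integrations by parts give the Bochner identity
$$\mathbb E[(\operatorname{div}v+s\cdot v)^2]=\mathbb E[\operatorname{tr}((\nabla v)^2)]-\mathbb E[v^\top Hv].\tag{19}$$
By cutoff and mollification, it extends to locally Lipschitz $v$ such that $v$ and $\nabla v$ have all moments under $\mu$.

Summing (19) over the columns of $H$ gives
$$G=\|\nabla H\|_2^2-\mathbb E[\operatorname{tr}H^3].$$
Write $H=H_+-H_-$ for the decomposition into positive and negative parts. The map $H\mapsto H_+$ is the projection onto a convex cone, so $|\nabla H_+|\le|\nabla H|$. Summing (19) over the columns of $H_+$ gives $\mathbb E[\operatorname{tr}H_+^3]\le\|\nabla H\|_2^2$. Hence
$$\mathbb E[\operatorname{tr}H_-^3]\le G.$$

Now integrate by parts and use $\nabla w=g+Hs$:
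$$\|w\|_3^3=\int w|w|\,\Delta p=-2\,\mathbb E\big[|w|\,(s\cdot g+s^\top Hs)\big]\le2\|w\|_3\big(\|s\|_6\,G^{1/2}+\|s\|_6^2\,G^{1/3}\big).$$
Lemma 3 gives $\|s\|_6\le(25d)^{1/3}G^{1/6}$, so $\|w\|_3\le2(25\,d\,G)^{1/3}$. Using Lemma 3 once more,
$$\Lambda\le\big(1+5\sqrt d+2(25d)^{2/3}\big)\sqrt G\le24\,d^{2/3}\sqrt G.\qquad∎$$

### B.5 Proof of Theorem 8

For bounded $d$, a Gaussian and the inequality $K\ge\sqrt G/8$ suffice. We therefore take $d$ larger than an absolute constant, and set $\ell=d^{1/3}\le d/2$.

For a density $f$, write
$$\kappa(f)=\Big|\frac{\nabla f}f\Big|^6+\Big|\frac{\nabla^2f}f\Big|^3+\Big|\frac{\Delta f}f\Big|^3+\Big|\frac{\nabla\Delta f}f\Big|^2.$$
By (2) and Young's inequality, the fields associated with $f$ satisfy $|g|^2\le C\kappa(f)$ and $|s|^2\le1+\kappa(f)$.

*One shell.* Fix $0\le\zeta\in\mathcal C_c^\infty(0,1)$ with $\int\zeta^6=1$. Let $\omega$ be the area of the unit sphere and $r=|x|$. Define the density
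$$f(x)=\frac{\zeta(z)^6}{\ell\,\omega\,r^{d-1}},\qquad z=\frac{d-r}\ell.$$
Under $f$, the variable $z$ has density $\zeta^6$, and $d/2\le r\le d$.

For $j\le3$ we have $|\partial_r^jf|\le C\zeta(z)^{-j}f$. Since $d/r\le2$, the formulas for derivatives of radial functions give $\kappa(f)\le C\zeta(z)^{-6}$. Thus $\int\kappa(f)f\le C$. The same derivative bounds show that $f$ satisfies condition (d).

On $\{f>0\}$,
$$\partial_r\log f=-\frac{d-1}r-\frac{6\zeta'(z)}{\ell\,\zeta(z)},\qquad\frac{\Delta\sqrt f}{\sqrt f}=\frac{(\zeta^3)''(z)}{\ell^2\,\zeta(z)^3}-\frac{(d-1)(d-3)}{4r^2}.$$
The first identity shows that $I(f)\to1$ as $d\to\infty$. The second, with (2), gives $|g|\le C(\ell^{-3}\zeta(z)^{-3}+d^{-1})$. Hence $G(f)\le Cd^{-2}$.

Let $V=\omega d^{d-1}$ be the volume of the ball of radius $d$. Then $f\le CV^{-1}(1-\ell/d)^{-d}\le CV^{-1}e^{2\ell}$, so
$$h(f)\ge\log V-2\ell-C.$$

*Many shells.* For an integer $N$, define $R$ by $R^d=d^2NV$. Draw $y_1,\dots,y_N$ independently and uniformly in $[0,R]^d$, and let
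$$f_i=f(\cdot-y_i),\qquad p=\frac1N\sum_if_i,\qquad n(x)=\#\{i:|x-y_i|\le d\}.$$
A fixed point belongs to any one of these balls with probability at most $V/R^d$. By independence, the overlap
$$\Omega=\frac1N\sum_i\int(n-1)\big(1+\kappa(f_i)\big)f_i$$
has expectation at most $Cd^{-2}$. Fix centers for which $\Omega\le Cd^{-2}$, and let $X$ have density $p$.

Each ratio $\nabla^jp/p$ is the average of the $\nabla^jf_i/f_i$ with weights $f_i/(Np)$. By Jensen's inequality, $p$ satisfies (d), $I(p)\le I(f)$, and $\kappa(p)p\le\frac1N\sum_i\kappa(f_i)f_i$. Where $n=1$, the fields $s$ and $g$ are those of a single shell. Splitting the integrals between $\{n=1\}$ and $\{n\ge2\}$ gives
$$G(X)\le G(f)+C\Omega\le Cd^{-2},\qquad\tfrac12\le I(f)-\Omega\le I(p)\le2.\tag{20}$$

Given $X$, the index of the mixture component takes at most $n(X)$ values. Its conditional entropy is thus at most $\mathbb E[\log n]\le\Omega$. Therefore
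$$h(X)\ge\log N+h(f)-\Omega\ge d\log R-C\ell.$$

*The entropy cannot grow much.* Bound the entropy of each coordinate of $X_t$ by its cross-entropy with the density proportional to $\exp(-\operatorname{dist}(\cdot,[0,R])/\sqrt R)$. This gives
$$h(X_t)\le d\Big(\log(R+2\sqrt R)+\frac{d+\sqrt t}{\sqrt R}\Big).$$
Choose $N$, and hence $R$, so large that the right side is at most $d\log R+1$ for all $t\le d$. There is then an absolute constant $C_0$ such that
$$h(X_t)-h(X)\le C_0\ell\qquad(0<t\le d).$$

Take $t=8C_0\ell$, which is at most $d$ for large $d$. Since $K(X)<\infty$ by Theorem 7, Lemma 2 and (20) give
$$C_0\ell\ge2C_0\ell-5\sqrt2\,K(X)\,(8C_0\ell)^2.$$
Hence $K(X)\ge c\,d^{-1/3}$. By (20), this is at least $c\,d^{2/3}\sqrt{G(X)}$, after decreasing $c$. Finally, $G(X)>0$ by Corollary 10. ∎

## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, second edition, 2008.

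E. Beyler and F. Bach. Optimal denoising in score-based generative models: The role of data regularity. *Journal of Machine Learning Research*, 26(293):1–48, 2025.

N. Brosse and A. S. Dalalyan. Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190, 2026.

U. Gianazza, G. Savaré, and G. Toscani. The Wasserstein gradient flow of the Fisher information and the quantum drift-diffusion equation. *Archive for Rational Mechanics and Analysis*, 194, 2009.

A. Hyvärinen. A noise-corrected Langevin algorithm and sampling by half-denoising. arXiv:2410.05837, 2025.

A. Jüngel and I. Violet. First-order entropies for the Derrida–Lebowitz–Speer–Spohn equation. *Discrete and Continuous Dynamical Systems B*, 8, 2007.

N. V. Krylov. *Lectures on Elliptic and Parabolic Equations in Hölder Spaces.* American Mathematical Society, 1996.

T. Liang. Distributional shrinkage I: Universal denoiser beyond Tweedie's formula. arXiv:2511.09500, 2025a.

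T. Liang. Distributional shrinkage II: Higher-order scores encode Brenier map. arXiv:2512.09295, 2025b.

P.-L. Lions and C. Villani. Régularité optimale de racines carrées. *Comptes Rendus de l'Académie des Sciences, Série I*, 321, 1995.

V. A. Liskevich and Yu. A. Semenov. Dirichlet operators: A priori estimates and the uniqueness problem. *Journal of Functional Analysis*, 109, 1992.

N. Merhav, D. Guo, and S. Shamai. Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. *IEEE Transactions on Information Theory*, 56, 2010.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173, 2000.

S. Saremi and A. Hyvärinen. Neural empirical Bayes. *Journal of Machine Learning Research*, 20, 2019.

C. Villani. A short proof of the "concavity of entropy power". *IEEE Transactions on Information Theory*, 46, 2000.

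S. Zhang. Asymptotic preservation and uniform accuracy of diffusion and flow-matching samplers. arXiv:2607.04113, 2026.
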